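# The Information Bottleneck of Chain-of-Thought by Counting Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent paper separates token chain-of-thought (CoT) from latent CoT on two tasks: XOR pointer chasing for one-layer transformers, and parity for constant-depth, constant-precision transformers. Its lower bounds rest on a strong XOR lemma, a round lower bound for pointer chasing, the algebraic theory of automata, and Fourier tail bounds for $\mathsf{AC}^0$. We prove both separations without these tools. The first lower bound follows from the pigeonhole principle and the rank of one matrix. The second follows from a short induction and a streamlined form of a polynomial argument of Oliveira and Santhanam. Each latent upper bound repeats a single update rule. All proofs are self-contained.

## 1 Introduction

A transformer that reasons with token CoT computes a $d$-dimensional vector at each step and feeds back one token. Latent CoT (Hao et al., 2024) feeds back the whole vector. The paper *The Information Bottleneck of Chain-of-Thought and How Latent CoT Overcomes It* (Anonymous; IB below) proves that this difference can cost a factor of almost $d$ in the number of steps.

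**The Existing Proof.** *How much machinery does this separation need?* For one layer, IB guesses the CoT at random and obtains a communication protocol with exponentially small advantage. Ruling out that protocol takes the theorems of Mao et al. (2024) and Yu (2022). For constant depth, IB combines the circuit simulation of Li et al. (2024) with the Fourier bound of Tal (2017), which relies on the multi-switching lemma of Håstad (2014).

**Two Dimension Counts.** The separations concern transformers that are correct on every input, and for these, linear algebra is enough. With one layer, a short CoT is constant on a large rectangle of inputs. This gives a linear system over $\mathbb F_2$ with too many solutions for its rank. With constant depth, a short CoT gives a polynomial over $\mathbb F_3$ that agrees with parity too often for its degree.

### 1.1 Our Contributions

We give simpler proofs of the following results of IB. The prompt length is $n$, the model dimension is $d$, and the vocabulary $\mathcal V$ has size at most $\mathsf{poly}(n)$.

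**Theorem 1.1 (Token CoT).**

- *A one-layer transformer with $O(\log n)$-bit precision needs $\Omega(n/(d\log n))$ steps for XOR pointer chasing.*
- *A constant-depth, constant-precision transformer with $d\le\mathsf{poly}(n)$ needs $\Omega(n/\mathsf{polylog}(n))$ steps for parity.*

**Theorem 1.2 (Latent CoT).** *There is an absolute constant $C$ such that:*

- *For $d\ge C$, a one-layer transformer with $O(\log n)$-bit precision solves XOR pointer chasing in $O(n/d^2+1)$ steps.*
- *For $d\ge C\log n$, a one-layer constant-precision transformer solves parity in $O(n/d+\log n)$ steps.*

These are the formal main results of IB, its Theorems 3.1 and 4.1. The hypothesis $d=\Omega(\log n)$ appears in its Theorem B.4. The introduction of IB abbreviates the first bound to $\Omega(n/d)$; Remark C.1 shows that the logarithm cannot simply be dropped. We do not reprove IB's auxiliary results on Fourier concentration and average sensitivity, which our route does not need.

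| Step | Proof in IB | Proof here |
|---|---|---|
| One-layer lower bound | Laconic protocols, pointer-chasing lower bound, strong XOR lemma | Pigeonhole and rank |
| A forward pass is in $\mathsf{AC}^0$ | Li et al., via Krohn–Rhodes theory and counter-free automata | Induction on the number of states |
| Parity lower bound | Fourier tails, via multi-switching | Majority vote and monomial count |
| Latent upper bounds | Programs with several phases | One repeated update each |

### 1.2 Additional Related Works

**Compression by Shallow Circuits.** The closest earlier work on the parity bound concerns compression games. Chattopadhyay & Santhanam (2012) use correlation bounds to show that an $\mathsf{AC}^0$ player must send $n/\mathsf{polylog}(n)$ bits to convey parity. Together with Li et al. (2024), this already implies the second part of Theorem 1.1.

Oliveira & Santhanam (2015) prove compression bounds by running the method of Razborov (1987) and Smolensky (1987) with exponentially small error. Theorem 4.2 follows their plan, and we claim no novelty for it beyond the shorter execution: one count over $k$ blocks takes the place of a general low-error degree bound. Error reduction by voting appears in Kopparty & Srinivasan (2012). Multiplying by a polynomial that vanishes on the errors goes back to Aspnes et al. (1994).

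**Communication Bounds for Transformers.** Summarizing part of a prompt by its partial attention sums is an idea of Sanford et al. (2023) and Peng et al. (2024), also used in IB. Tracking the two sides of a rectangle separately is the richness method of Miltersen et al. (1998). Our contribution is the observation that XOR pointer chasing contains a linear problem on which this method gives the whole bound. Amiri et al. (2025) and Tomlinson et al. (2026) prove CoT lower bounds in other models.

**Simulations and Constructions.** Enumerating transcripts and exploiting the monotonicity of rounded addition both come from Li et al. (2024). The resets in Lemma 4.3 are close in spirit to the gridworld construction of Liu et al. (2023). Our upper bounds keep two ideas of IB: one pointer per head, and reading a block through a saturated softmax. Pipelining and lookup by squared distance are standard devices.

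## 2 Preliminary

We write $[m]=\{1,\dots,m\}$. Logarithms are binary unless a base is shown. An $\mathsf{AC}^0$ circuit has constant depth, polynomial size, NOT gates and unbounded fan-in OR gates.

**Transformers.** We use the decoder-only model of IB. Token and position embeddings are added, and all parameters may depend on $n$. A layer applies causal softmax attention and then a feed-forward network with $d$ hidden ReLUs, each with a residual connection. The value dimensions of the heads sum to at most $d$.

Every operation is rounded to the nearest representable number, and sums are evaluated from left to right. In Section 3, a head accumulates its numerator and denominator and then divides, as in IB's proof of its Lemma 3.3. In Section 4, it normalizes the weights first, as in IB's Algorithm 4. Constant precision means that both significand and exponent have $O(1)$ bits.

**Chains of thought.** As in IB's one-layer proof, a fixed dummy token follows the prompt. Step $r$ is the forward pass at position $n+r$. Token CoT appends the most likely token, and the answer is read from the last token. Latent CoT uses the output vector as the next content embedding, and the answer is a fixed coordinate of the last output. Solving a task means giving the right answer on every input.

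**The two problems.**

1. **XOR pointer chasing.** Let $d\ge2$ and $n=2sd$. The prompt lists Alice's tables $f_{A,1},\dots,f_{A,s}$ and then Bob's tables $f_{B,1},\dots,f_{B,s}$, one entry per token. Each table maps $\{0,\dots,d-1\}$ to itself. The answer is
$$\sum_{i=1}^s f_{B,i}(f_{A,i}(f_{B,i}(f_{A,i}(0))))\pmod 2.$$
IB numbers the entries from 1, which shifts the answer by the constant $s$.
2. **Parity.** The prompt is $x\in\{0,1\}^n$, and the answer is $x_1\oplus\dots\oplus x_n$.

## 3 Separation for One-Layer Transformers

**Theorem 3.1.** *Suppose that numbers and tokens each take at most $2^p$ values. For one-layer transformers of dimension $d$, XOR pointer chasing*

- *requires more than $n/(12dp)$ token steps, while*
- *it can be solved in $O(n/d^2+1)$ latent steps, for $d\ge C$ and a suitable $p=O(\log n)$.*

We prove the lower bound here and give the construction in Appendix C.

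First we restrict the input so that the answer is affine in Alice's data. For $x\in\mathbb F_2^{s\times(d-1)}$ and $j\in\{0,\dots,d-1\}^s$, set
$$f_{A,i}(0)=0,\qquad f_{B,i}(0)=j_i,$$
$$f_{A,i}(u)=x_{i,u},\qquad f_{B,i}(u)=(j_i+1)\bmod 2\qquad(u\ge1).$$
Write $x_{i,0}=0$. The $i$-th pointer moves $0\to0\to j_i\to x_{i,j_i}$, and its last move lands on a number congruent to $j_i+x_{i,j_i}$ modulo 2. So the answer is
$$\sum_i j_i+\sum_i x_{i,j_i}\pmod2.\tag{1}$$

**Lemma 3.2 (A large rectangle).** *For every $T$, there are a set $X$ of $x$'s of density at least $2^{-2dpT}$ and a set $J$ of $j$'s of density at least $2^{-pT}$ such that the first $T$ tokens are constant on $X\times J$.*

*Proof.* Start with all inputs and shrink the rectangle once per step. The earlier tokens are constant on the current rectangle. Since there is one layer, the current queries are constant too.

After Alice's half of the prompt, the numerators and denominators of all heads form a list of at most $2d$ numbers that depends only on $x$. Keep the $x$'s that give the most common list, losing a factor of at most $2^{2dp}$. The next token now depends only on $j$. Keep the $j$'s that give the most common token, losing a factor of at most $2^p$. □

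*Proof of Theorem 3.1, lower bound.* Suppose $T$ steps suffice, and take $X,J$ from the lemma. Form a matrix over $\mathbb F_2$ with one row for each $j\in J$, holding the coefficients of the linear form $x\mapsto\sum_i x_{i,j_i}$. The rows are distinct. The columns fall into $s$ blocks, one for each $i$, and a row has at most one 1 in each block. Let $\rho$ be the rank.

The answer (1) is constant on $X\times J$, so $X$ lies in a coset of the kernel. Its density is therefore at most $2^{-\rho}$, which gives $\rho\le2dpT$.

Choose $\rho$ columns that span all the columns, say $\rho_i$ of them from block $i$. A row is determined by its entries in these columns, and it has at most $1+\rho_i$ possible patterns in block $i$. By the AM–GM inequality,
$$d^s2^{-pT}\le|J|\le\prod_i(1+\rho_i)\le\Big(1+\frac{2dpT}{s}\Big)^s.$$
With $\theta=pT/s$, this says $d\le2^\theta(1+2d\theta)$. If $\theta\le1/6$, the right side is at most $\frac76\big(\frac d2+\frac d3\big)<d$. Hence $T>s/(6p)=n/(12dp)$. □

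**Remark 3.3 (Other conventions).** The proof does not depend on how each player's tables are tokenized. The players' tokens may also be interleaved if their partial sums are formed separately, as in IB's reduction. For a single head that normalizes first, fix four things in each step: Alice's part of the denominator, the full denominator, Alice's part of the weighted sum, and the token. The densities in Lemma 3.2 then hold with $2T$ in place of $T$.

## 4 Separation for Multi-Layer Finite-Precision Transformers

**Theorem 4.1.** *For constant-depth, constant-precision transformers with $d,|\mathcal V|\le\mathsf{poly}(n)$, parity*

- *requires $\Omega(n/\mathsf{polylog}(n))$ token steps, while*
- *it can be solved in $O(n/d+\log n)$ latent steps with one layer, for $d\ge C\log n$.*

The construction is in Appendix B. For the lower bound, we will write parity as a sum of small circuits, one for each transcript. Such a sum must have many terms.

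**Theorem 4.2.** *Suppose that parity on $n$ bits equals $C_1+\dots+C_N$, where each $C_t$ is a Boolean circuit of size at most $M$ and depth at most $h$. Put*
$$\ell=\lceil\log_3(256M)\rceil,\qquad \Delta=(2\ell)^h,\qquad k=\lfloor n/(16\Delta^2)\rfloor.$$
*Then $N\ge2^k$.*

*Proof.* Assume $k\ge1$ and work over $\mathbb F_3$. We find a polynomial of degree at most $k\Delta$ that differs from parity on at most an $N8^{-k}$ fraction of inputs. We then show that it must differ on at least a $4^{-k}$ fraction. Together these give $N\ge2^k$.

*Few errors.* In $C_t$, replace each NOT gate by $1-z$, and each OR of inputs $z_1,z_2,\dots$ by
$$1-\prod_{a=1}^{\ell}\Big(1-\big(\textstyle\sum_i c_{a,i}z_i\big)^2\Big),$$
with independent uniform $c_{a,i}\in\mathbb F_3$. This expression is always 0 or 1, and on fixed inputs it differs from the OR with probability at most $3^{-\ell}$. We obtain a Boolean-valued polynomial of degree at most $\Delta$ that errs at any given $x$ with probability at most $M3^{-\ell}\le1/256$.

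Take the majority of $k$ independent copies, breaking ties arbitrarily. Any function of $k$ bits has degree at most $k$, so the result has degree at most $k\Delta$. It errs at $x$ with probability at most $2^k256^{-k/2}=8^{-k}$. Now sum over $t$. By averaging, some choice of the coefficients gives a polynomial $P$ of degree at most $k\Delta$ that equals parity outside a set $E$ with $|E|\le N8^{-k}2^n$.

*Many errors.* Change variables to $y_i=1-2x_i\in\{\pm1\}$. Every function of $y$ has a unique multilinear expansion, and $1-2P=y_1\cdots y_n$ outside $E$. Let $U$ be the span of the multilinear monomials of degree less than $(n-k\Delta)/2$. If $|E|<\dim U$, some nonzero $Q\in U$ vanishes on $E$, and then
$$Q\cdot(1-2P)=Q\cdot y_1\cdots y_n$$
everywhere. The left side has degree less than $(n+k\Delta)/2$. On the right, each monomial of $Q$ is replaced by its complement, so the degree is greater than $(n+k\Delta)/2$. This contradiction shows $|E|\ge\dim U$.

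To bound $\dim U$, split the variables into $k$ blocks, each of size at least $16\Delta^2$. Take a uniformly random subset of a block of size $m$. Since $\binom mi\le2^m/\sqrt m$, its size is within $\Delta/2$ of $m/2$ with probability at most $(\Delta+1)/\sqrt m\le1/2$. By symmetry, its size is below $(m-\Delta)/2$ with probability at least $1/4$. If this happens in every block, the corresponding monomial lies in $U$. So $|E|\ge\dim U\ge4^{-k}2^n$. □

Next we put a forward pass in $\mathsf{AC}^0$. This fact is due to Li et al. (2024). The only difficulty is a long rounded sum, and the following lemma handles it directly.

**Lemma 4.3 (Monotone updates).** *Fix $\kappa$. Given $u_0\in[\kappa]$ and the tables of nondecreasing maps $g_1,\dots,g_m:[\kappa]\to[\kappa]$, an $\mathsf{AC}^0$ circuit computes $g_m(\cdots g_1(u_0))$.*

*Proof.* Induct on $\kappa$, the case $\kappa=1$ being trivial. A *run* is a sequence $v_i,\dots,v_j$ with $v_t=g_t(v_{t-1})$, starting at any time and value. The *true run* starts from $u_0$ at time 0. Call a run *narrow* if $v_i,\dots,v_{j-1}$ omit $1$ or omit $\kappa$.

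For all $i,j,v_i$ in parallel, we can test whether the run is narrow and, if so, find $v_j$. For runs that omit $\kappa$, use the induction hypothesis to compute every state under the clipped maps $\min(g_t,\kappa-1)$ on $[\kappa-1]$. Check that no clipping occurs before time $j$, and apply $g_j$ for the last move. Runs that omit 1 are symmetric.

Call $j$ a *reset* if some narrow run ending at time $j$ goes from $1$ to $\kappa$, or from $\kappa$ to $1$. By monotonicity, the true run agrees with that run at time $j$. So we can compute all resets and the true state at each.

From the last reset onward, or from time 0 if there is none, the true run is narrow. Otherwise it visits both extremes, and a shortest segment joining them gives a later reset. The circuit therefore selects the last reset and follows the narrow run from there to time $m$. This uses polynomially many circuits for $\kappa-1$ in parallel and adds constant depth. □

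*Proof of Theorem 4.1, lower bound.* Suppose $T\le n$ steps suffice. There are only constantly many representable numbers, so each unary or binary operation is a constant-size table. Each map $u\mapsto\operatorname{round}(u+a)$ is nondecreasing, so Lemma 4.3 computes rounded sums. A forward pass consists of constantly many parallel rounds of these operations, followed by an argmax, which takes only pairwise comparisons. Thus, with the earlier CoT tokens hardwired, the next token is an $\mathsf{AC}^0$ function of $x$.

For $t\in\mathcal V^T$, let $C_t(x)$ check, for all $r$ in parallel, that the model outputs $t_r$ when given $x$ and $t_1,\dots,t_{r-1}$. These circuits have polynomial size and constant depth, with bounds independent of $t$. Exactly one of them accepts each $x$. Parity is therefore the sum of the $C_t$ over the transcripts with answer 1. Theorem 4.2 applies with $\Delta=\mathsf{polylog}(n)$ and gives
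$$T\log|\mathcal V|\ge\lfloor n/(16\Delta^2)\rfloor.$$
Since $\log|\mathcal V|=O(\log n)$, the bound follows. □

## References

A. Amiri, X. Huang, M. Rofin, and M. Hahn. Lower bounds for chain-of-thought reasoning in hard-attention transformers. *ICML*, 2025.

Anonymous. The information bottleneck of chain-of-thought and how latent CoT overcomes it. Manuscript under double-blind review.

J. Aspnes, R. Beigel, M. Furst, and S. Rudich. The expressive power of voting polynomials. *Combinatorica*, 14, 1994.

A. Chattopadhyay and R. Santhanam. Lower bounds on interactive compressibility by constant-depth circuits. *FOCS*, 2012. ECCC TR12-108.

S. Hao et al. Training large language models to reason in a continuous latent space. arXiv:2412.06769, 2024.

J. Håstad. On the correlation of parity and small-depth circuits. *SIAM Journal on Computing*, 43, 2014.

S. Kopparty and S. Srinivasan. Certifying polynomials for $\mathsf{AC}^0[\oplus]$ circuits, with applications. *FSTTCS*, 2012.

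Z. Li, H. Liu, D. Zhou, and T. Ma. Chain of thought empowers transformers to solve inherently serial problems. arXiv:2402.12875, 2024.

B. Liu, J. Ash, S. Goel, A. Krishnamurthy, and C. Zhang. Transformers learn shortcuts to automata. *ICLR*, 2023.

X. Mao, G. Yang, and J. Zhang. Gadgetless lifting beats round elimination: Improved lower bounds for pointer chasing. arXiv:2411.10996, 2024.

P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. *Journal of Computer and System Sciences*, 57, 1998.

I. C. Oliveira and R. Santhanam. Majority is incompressible by $\mathsf{AC}^0[p]$ circuits. *CCC*, pp. 124–157, 2015.

B. Peng, S. Narayanan, and C. Papadimitriou. On limitations of the transformer architecture. arXiv:2402.08164, 2024.

A. Razborov. Lower bounds on the size of bounded depth circuits over a complete basis with logical addition. *Mathematical Notes*, 41, 1987.

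C. Sanford, D. Hsu, and M. Telgarsky. Representational strengths and limitations of transformers. *NeurIPS*, 2023.

R. Smolensky. Algebraic methods in the theory of lower bounds for Boolean circuit complexity. *STOC*, 1987.

A. Tal. Tight bounds on the Fourier spectrum of $\mathsf{AC}^0$. *CCC*, 2017.

K. Tomlinson, T. Schnabel, A. Swaminathan, and J. Neville. Reasoning about reasoning: BAPO bounds on chain-of-thought token complexity in LLMs. arXiv:2602.02909, 2026.

H. Yu. Strong XOR lemma for communication with bounded rounds. *FOCS*, 2022.

## A Preliminaries for the Constructions

Both constructions use the fixed-point numbers $\{i2^{-q}:i\in\mathbb Z,\ |i|<4^q\}$ with $q\ge2$. The largest is $B=2^q-2^{-q}$. For $z\le-(q+1)$, and in particular for $z=-B$, the value $\exp(z)$ rounds to 0. The value $\exp(B)$ rounds to $B$.

The dummy token has embedding zero. With one layer, the outputs at prompt positions are never used. Their queries will be zero, so no division by zero occurs there.

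Since $z=\mathsf{relu}(z)-\mathsf{relu}(-z)$, two hidden units suffice to copy a coordinate or cancel it from the residual stream. For an integer $0\le z\le m$,
$$z\bmod2=\mathsf{relu}(z)+2\sum_{i=1}^{m-1}(-1)^i\,\mathsf{relu}(z-i).\tag{2}$$
Below, the feed-forward network cancels every coordinate in use and writes the stated new values. In particular, position embeddings do not accumulate.

## B Missing Proof from Section 4

*Proof of Theorem 4.1, upper bound.* Fix any constant $q\ge2$, and let $m=\min(n,\lfloor d/C\rfloor)$. Divide the input into consecutive blocks of length $m$, the last possibly shorter.

**Update rule.** The latent vector holds bits $y_0,\dots,y_{m-1}$, initially zero. At step $r$, attention loads block $r$ into further coordinates $y_m,\dots,y_{2m-1}$, with zeros for missing bits. Using (2), the feed-forward network simultaneously sets
$$y_i\leftarrow y_{2i}\oplus y_{2i+1}\qquad(0\le i<m).$$
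Its intermediate values are integers in $[-3,3]$, so it is exact.

Each of the $2m$ bits is used once. Hence the XOR of the stored bits always equals the parity of the input read so far. Once the input is exhausted, each step moves the contents of slot $i$ to slot $\lfloor i/2\rfloor$ and loads only zeros. After $\lceil n/m\rceil+\lceil\log m\rceil$ steps in all, $y_0$ is the answer.

**Loading a block.** Label input position $j$ by $\lceil j/m\rceil$, and position $n+r$ by $r$. The position embedding holds a constant 1, the $O(\log n)$ bits of the label, and their complements. The query reads a second copy of these fields, present only at step positions. The token embedding holds a flag $z$ that is 1 only for the input token 0.

Arrange the query–key inner product to start with the term $B$. Follow it with two copies of $-Bz$ and two copies of each of
$$-B\alpha(1-\beta),\qquad -B(1-\alpha)\beta,$$
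where $(\alpha,\beta)$ ranges over corresponding bits of the query and key labels. If the labels agree and $z=0$, the score is $B$. Otherwise it saturates at $-B$. The exponential is accordingly $B$ or 0.

The current position has score $B$, so the denominator saturates at $B$. Every position with score $B$ thus has weight exactly 1, and all others have weight 0. Let the value at input position $j$ be the unit vector for slot $m+(j\bmod m)$, supplied by its position embedding. Let the value at step positions be zero. The head then loads block $r$.

We used $O(m+\log n)$ coordinates and hidden units, which is at most $d$ when $C$ is large enough. □

## C Missing Proof from Section 3

*Proof of Theorem 3.1, upper bound.* Let $m=\lfloor d/C\rfloor$. We use $4m$ heads of dimension four. Number the tables $f_1,\dots,f_{2s}$ in prompt order.

**One lookup.** The position holding $v=f_a(u)$ has key $(a,u,a^2+u^2,1)$ and value $(v,v^2,v\bmod2,0)$, both supplied by the embeddings. Step positions have key $(0,0,0,1)$ and value zero, so they act as a dummy entry $f_0(0)=0$.

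Each head has a register $(y,y^2)$ in the latent vector. At each step it also receives $(b,b^2,1)$ from the position embedding, where $b$ is a table number. With $K=q+1$, its query is $K(2b,2y,-1,-b^2-y^2)$. The score is
$$-K\big((a-b)^2+(u-y)^2\big).$$
All partial sums are integers of magnitude $O(Kn^2)$, so they are exact for a suitable $q=O(\log n)$. The exponential is 1 when $(a,u)=(b,y)$ and rounds to 0 otherwise. The head therefore returns $f_b(y)$, its square and its parity, which it writes to scratch coordinates.

**Update rule.** Index the heads by $(h,\ell)\in[m]\times[4]$. At step $r$, head $(h,\ell)$ serves instance $i=(r-\ell)m+h$. If $i\in[s]$, it receives $b=i$ for odd $\ell$ and $b=s+i$ for even $\ell$. Otherwise it is idle and receives $b=0$.

The latent vector holds the registers and one answer bit, all initially zero. The feed-forward network does two things:

- For $\ell<4$, it copies the pointer and square returned by head $(h,\ell)$ to the register of head $(h,\ell+1)$. The register of $(h,1)$ stays zero.
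- Using (2), it adds the parities returned by the heads $(h,4)$ to the answer bit, modulo 2.

An idle head has register zero, since its register is either still zero from the start or inherited from an idle head. It therefore reads the dummy entry and returns zero. Each real instance starts at pointer 0 and passes through its four lookups in four consecutive steps. Its final parity is added exactly once.

The answer is ready after $\lceil s/m\rceil+3=O(n/d^2+1)$ steps. We used $O(m)$ coordinates and hidden units, which is at most $d$ when $C$ is large enough. □

**Remark C.1 (The logarithm in Theorem 1.1).** The construction also works for smaller $m$, and its latent vector takes at most $2d^{3m}$ values. For $d=\Theta(\log n)$ and $m=\Theta(\log n/\log\log n)$, these values fit in a polynomial vocabulary. Make each one a token, embedded as itself. Give it the logit $-K$ times the squared distance from its pointers and answer bit to those of the output, and give all other tokens the logit $-K$. Because the squares are stored, these logits are linear in the output once a bias supplies a constant coordinate. Token CoT then reproduces the construction in $O(n\log\log n/(d\log n))=o(n/d)$ steps.
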